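\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\square$\par}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}\par}

\title{Global Regulation of Robot Manipulators\\ by Linear PID with Periodic Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Zhu and Guo recently showed that PID control with constant scalar gains cannot globally regulate all robot manipulators with two or more degrees of freedom. We prove that the obstruction disappears when the gains vary periodically. Consider manipulators of any dimension with bounded inertia, the usual Coriolis bound, and bounded Lipschitz gravity, a class that contains the serial arms with revolute joints. We give explicit periodic scalar gains for which the closed loop is uniformly globally asymptotically stable, locally exponentially stable, and input-to-state stable with respect to torque disturbances. The controller is linear, it uses only bounds on the model, and its integral gain has mean zero. We then show that the form of these gains is forced. In dimension $n\ge2$, smooth periodic scalar gains with $k_d>0$ regulate all manipulators with prescribed inertia and Coriolis bounds and constant gravity if and only if
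\[
k_i=-\dot\lambda,\qquad k_p=\lambda+k^2/\lambda,\qquad m_1\dot\lambda\le2k_d\lambda
\]
for a constant $k>0$ and a positive nonconstant periodic function $\lambda$, where $m_1$ is the upper inertia bound. If gravity is only assumed Lipschitz and $n\ge2$, no such periodic gains regulate the whole class, but a suitable integral gain decaying like $1/t$ does.
\end{abstract}

\section{Introduction}

Proportional-integral-derivative (PID) control is linear, needs no model of the plant, and removes steady-state errors. How much nonlinearity such a feedback can handle is a basic question of control theory. For second-order systems with bounds on the partial derivatives of the dynamics, explicit and even exact regions of globally regulating gains are known \citep{ZG17,ZZG26b}. Robot manipulators fall outside these results, because their Coriolis and centrifugal forces are quadratic in the velocity.

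For manipulators, PD control with exact gravity compensation is a global regulator \citep{TA81}. When gravity is unknown, integral action is the usual substitute, and linear PID control gives local and semiglobal regulation \citep{AM84,ACK00}. Global results have required a change of structure. \citet{Tomei91} uses an adaptive law built on the gravity regressor. \citet{Arimoto95} and \citet{Kelly98} pass the error through a saturating nonlinearity. \citet{DP93} update a feedforward torque each time the arm has settled. Closest to the present work, \citet{LLN00} use a linear PID controller whose integrator is switched on after a PD transient, the length of which depends on the initial state.

\citet{ZZG26a} showed that some change is unavoidable. Constant scalar gains globally regulate one-degree-of-freedom manipulators, but for every $n\ge2$ there is a manipulator on which all such gains fail. In their example the centrifugal force holds the arm on a circle, while the integrator supplies the energy that the damping removes. This leaves open whether linearity is itself the obstacle. Can a linear feedback with bounded gains, fixed in advance and containing no gravity model, regulate manipulators from every initial state?

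This paper answers the question affirmatively, within the scalar-gain PID architecture. For manipulators satisfying the assumptions of \citet{ZZG26a} and having bounded gravitational force, Theorem~\ref{thm1} gives explicit periodic gains that achieve uniform global regulation in every dimension. The result covers serial arms with revolute joints, as well as the counterexample just described. The gains can be taken arbitrarily close to those of any PD controller whose proportional gain exceeds the Lipschitz constant of gravity. We are not aware of an earlier linear global regulator of this kind.

We then determine all smooth periodic scalar gains with $k_d>0$ that regulate the class of manipulators with given bounds, constant gravity and $n\ge2$ (Theorem~\ref{thm2}). The answer is rigid: the integral gain must have mean zero, and it determines the proportional gain up to two constants. Finally, Theorem~\ref{thm3} treats gravitational forces that are Lipschitz but unbounded. For $n\ge2$ such periodic gains no longer suffice, whereas a decaying integral gain regulates the full class of \citet{ZZG26a}.

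The main idea is to build the integral action from the signal $\lambda(t)\dot e$, with a periodic weight $\lambda$. The controller then stores energy like a spring with respect to the weighted power $\lambda\,\tau^\top\dot q$, so the Coriolis forces drop out of the energy balance. Because $\lambda$ varies, the arm can remain at rest only where the error is zero.

Several ingredients have a history. Periodic controllers are known to overcome limitations of time-invariant ones for linear plants \citep{KPT85,Brockett99}. Bounds on $\dot\lambda/\lambda$ appear in the multiplier criteria of \citet{FZ68}. Decaying integral gains were used for stable linear plants by \citet{LR00}. Our necessity proof uses a corrugation in the style of \citet{Nash54}, and it develops the observation of \citet{ZZG26a} that a variable inertia can steer a trajectory without doing work.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. Inequalities between symmetric matrices are in the sense of quadratic forms. The mean of a function $h$ over a period, or over a specified interval, is $\av h$. Smooth means $C^\infty$. The letter $c$ denotes a positive constant that may change from line to line.

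\section{Problem Formulation}

Consider a rigid manipulator with $n$ degrees of freedom (DOF),
\begin{equation}\label{EL}
M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau+d(t),\qquad q\in\R^n,
\end{equation}
with inertia matrix $M$, Coriolis matrix $C$ and gravitational force $g$, all continuously differentiable. The input is $\tau$. The disturbance $d$ is zero except in Theorem~\ref{thm1}. We fix constants $0<m_0<m_1$ and $L_c,L_g,G>0$.

\begin{assumption}\label{as1}
For all $q,v,w\in\R^n$:
\begin{align*}
&(p1)\quad m_0I\le M(q)\le m_1I,\\
&(p2)\quad \dot M(q)-2C(q,\dot q)\text{ is skew-symmetric},\\
&(p3)\quad \|C(q,v)\|\le L_c|v|,\\
&(p4)\quad C(q,v)w=C(q,w)v,\\
&(p5)\quad g=\nabla U,\quad U\in C^2,\quad \|\nabla^2U(q)\|\le L_g .
\end{align*}
\end{assumption}

\begin{assumption}\label{as2}
$|g(q)|\le G$ for all $q\in\R^n$.
\end{assumption}

Assumption~\ref{as1} is that of \citet{ZZG26a}. A serial arm with revolute joints and positive definite inertia satisfies both assumptions with suitable constants, since $M$ and $U$ are smooth and periodic in $q$ \citep{KSL05}.

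For a setpoint $q_d\in\R^n$, let $e=q_d-q$. We study the linear PID controller
\begin{equation}\label{pid}
\tau=k_p(t)e+k_d(t)\dot e+\xi,\qquad \dot\xi=k_i(t)e,
\end{equation}
whose gains are bounded scalar functions of time alone. For constant gains with $k_i\neq0$, this is the classical PID controller with a rescaled integral state.

\begin{definition}
The gains $(k_p,k_i,k_d)$ are \emph{admissible} for a class of manipulators if the following holds for every member of the class, every $q_d$, and every initial state $(q(0),\dot q(0),\xi(0))$: the solution of \eqref{EL}--\eqref{pid} with $d=0$ exists for all $t\ge0$, and $e(t)\to0$, $\dot e(t)\to0$.
\end{definition}

\section{The Main Results}

\subsection{Existence of admissible periodic gains in every dimension}

Choose any constants $k>L_g/2$, $k_d>0$ and $\omega>0$. For a modulation depth $\delta$, set
\begin{equation}\label{gains}
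\rho(t)=1+\delta\sin\omega t,\qquad
k_p(t)=k\Big(\rho+\frac1\rho\Big),\qquad
k_i(t)=\frac{k\dot\rho}{\rho^2}.
\end{equation}
With $\mu=2k-L_g$, define
\[
A=m_1\omega+2k_d+\frac{12\pi k}{\omega},\qquad
B=\frac{L_gA}{\mu}+2\sqrt{\frac{L_cL_gG}{\mu}} .
\]
The design condition is
\begin{equation}\label{cond}
0<\delta\le\min\Big\{\frac12,\ \frac{k_d}{4m_1\omega},\ \frac{k_d}{8B}\Big\}.
\end{equation}
Let $\chi=(e,\dot e,\xi-g(q_d))$ denote the state error.

\begin{theorem}\label{thm1}
Let $n\ge1$, let Assumptions~\ref{as1} and \ref{as2} hold, and let the gains satisfy \eqref{gains} and \eqref{cond}. There are constants $c_1,c_2>0$, depending only on $m_0,m_1,L_c,L_g,G,k,k_d,\omega,\delta$, with the following property. For every setpoint, every initial time $t_0$, every initial state, and every measurable disturbance with $|d(t)|\le D$, the solution of \eqref{EL}--\eqref{pid} exists for all $t\ge t_0$ and satisfies
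\begin{equation}\label{ISS}
|\chi(t)|\le c_1|\chi(t_0)|\exp\Big(-\frac{c_2(t-t_0)}{1+|\chi(t_0)|}\Big)+c_1(D+D^2).
\end{equation}
In particular, the gains are admissible. For $d=0$, the equilibrium $\chi=0$ is uniformly globally asymptotically stable and locally exponentially stable.
\end{theorem}

\noindent\textbf{Remark 1 }
As $\delta\to0$, the gains tend to the PD gains $(2k,0,k_d)$. The condition $2k>L_g$ is the familiar one for PD control with exact compensation of $g(q_d)$ \citep{Tomei91}. Thus an arbitrarily small modulation can replace the knowledge of $g(q_d)$.

Small $\delta$ gives slow convergence, but $\delta$ need not be small. The counterexample of \citet{ZZG26a}, with a constant load of unit length, has $m_1=3$, $L_c=3/2$, $L_g=1$ and $G=2$. For it, \eqref{cond} holds with $k=50$, $k_d=24$, $\omega=4$ and $\delta=1/2$.

\medskip\noindent\textbf{Remark 2 }
Any local convergence rate can be achieved. Replace $(k,k_d,\omega)$ by $(s^2k,sk_d,s\omega)$ with $s\ge1$, and keep $\delta$. In the time variable $st$, this is the original controller acting on a manipulator with gravity $g/s^2$, which obeys the same bounds. Hence the local exponential rate guaranteed by \eqref{ISS} is multiplied by $s$.

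\subsection{Characterization of admissible periodic gains for multi-DOF manipulators}

Let $\mathcal R_n$ be the class of $n$-DOF manipulators that satisfy $(p1)$--$(p4)$ and have a constant, arbitrary gravitational force $g$.

\begin{theorem}\label{thm2}
Let $n\ge2$, and let $k_p,k_i,k_d$ be smooth $T$-periodic functions with $k_d(t)>0$. These gains are admissible for $\mathcal R_n$ if and only if there are a constant $k>0$ and a smooth, positive, nonconstant $T$-periodic function $\lambda$ such that
\begin{equation}\label{char}
k_i=-\dot\lambda,\qquad k_p=\lambda+\frac{k^2}{\lambda},\qquad m_1\dot\lambda\le2k_d\lambda .
\end{equation}
Moreover, \eqref{char} is necessary even if only manipulators with $g=0$ and the setpoint $q_d=0$ are considered.
\end{theorem}

\noindent\textbf{Remark 3 }
The gains \eqref{gains} correspond to $\lambda=k/\rho$. By the last assertion, the form \eqref{char} is also necessary for the class of Theorem~\ref{thm1} when $n\ge2$. Constant gains never have this form. Since constant gains are admissible for $n=1$ \citep{ZZG26a}, the restriction $n\ge2$ is essential.

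The manipulators used to prove necessity depend on the gains. They satisfy $(p1)$--$(p4)$, but we do not claim that they are serial arms.

\medskip\noindent\textbf{Remark 4 }
Under \eqref{char}, the controller can be written with the state $\eta=\xi+\lambda e$ as
\[
\tau=\frac{k^2}{\lambda(t)}\,e+k_d\dot e+\eta,\qquad \dot\eta=\lambda(t)\dot e .
\]
This realization enforces both equalities in \eqref{char}. That matters, because a perturbation that breaks them destroys admissibility. The realization also shows that the controller does not wind up: while the arm is blocked, $\eta$ is constant and the torque stays bounded. For the same reason, the controller cannot be expected to overcome static friction, which is not part of \eqref{EL}.

\subsection{Manipulators with unbounded gravitational force}

Assumption~\ref{as2} cannot be dropped from Theorem~\ref{thm1}. Without it, linear PID control still works if one gives up periodicity.

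\begin{theorem}\label{thm3}
Consider the class of all $n$-DOF manipulators satisfying Assumption~\ref{as1}.
\begin{itemize}
\item[(i)] If $n\ge2$, no smooth $T$-periodic gains with $k_d(t)>0$ are admissible for this class.
\item[(ii)] For every $n\ge1$, constant gains $k_p>L_g$ and $k_d>0$ together with
\[
k_i(t)=\frac{\kappa}{1+t},\qquad 0<\kappa<k_p-L_g,
\]
are admissible for this class.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark 5 }
The gains in (ii) do not depend on $m_0$, $m_1$ or $L_c$. Unlike Theorem~\ref{thm1}, part (ii) asserts no uniformity in the initial time.

\section{Proof of the Main Results}

\subsection{Proof of Theorem 1}

In this proof, the constants $c$ depend only on the parameters listed in the theorem. Note that $1/2\le\rho\le3/2$.

\step{Step 1: Change of coordinates.}
Let
\[
x=q-q_d,\qquad v=\dot q,\qquad y=k(\rho^{-1}-1)x-\xi+g(q_d),
\]
and define
\begin{equation}\label{W}
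W(x)=k|x|^2+U(q_d+x)-U(q_d)-g(q_d)^\top x,\qquad f=\nabla W(x)+y .
\end{equation}
Then $W(0)=0$, $\nabla W(0)=0$ and $\mu I\le\nabla^2W\le4kI$. Since $k_i=-\frac{\mathrm d}{\mathrm dt}(k/\rho)$, the closed loop becomes
\begin{equation}\label{cl}
\dot x=v,\qquad \dot y=k(\rho^{-1}-1)v,\qquad
M\dot v+Cv=-k_dv-f-k(\rho-1)x+d .
\end{equation}

\step{Step 2: A weighted energy function.}
By strong convexity, the equation $\nabla W(\bar x)=-y$ has a unique solution $\bar x=\bar x(y)$, which is a $C^1$ function of $y$. Put
\[
Y(y)=-y^\top\bar x-W(\bar x),\qquad\text{so that}\qquad \nabla Y=-\bar x .
\]
The quantities $W(x)+y^\top x+Y(y)$ and $Y(y)$ are the first-order Taylor remainders of $W$ about $\bar x$, evaluated at $x$ and at $0$ respectively. Hence
\begin{equation}\label{breg}
\frac\mu2|x-\bar x|^2\le W(x)+y^\top x+Y(y)\le2k|x-\bar x|^2,\qquad
\frac\mu2|\bar x|^2\le Y(y)\le2k|\bar x|^2 .
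\end{equation}
We also have $\mu|x-\bar x|\le|f|\le4k|x-\bar x|$ and $\mu|\bar x|\le|y|\le4k|\bar x|$. Define
\[
V=\frac1{2\rho}v^\top M(q)v+W(x)+y^\top x+2Y(y).
\]
By these inequalities, the ratio of any two of $V$, $|\chi|^2$ and $|v|^2+|x|^2+|f|^2$ is bounded by a constant.

Differentiating along \eqref{cl} and using $(p2)$ gives
\[
\rho\dot V=-\frac{\dot\rho}{2\rho}v^\top Mv+v^\top\big(-k_dv-f-k(\rho-1)x+d\big)
+\rho f^\top v-k(\rho-1)(x-2\bar x)^\top v .
\]
The terms containing $f$, $x$ and $\bar x$ add up to $(\rho-1)\Delta^\top v$, where
\[
\Delta=f-2k(x-\bar x)=g(q_d+x)-g(q_d+\bar x).
\]
Therefore
\begin{equation}\label{Vid}
\rho\dot V=-\frac{\dot\rho}{2\rho}v^\top Mv-k_d|v|^2+(\rho-1)\Delta^\top v+d^\top v,
\qquad |\Delta|\le\min\Big\{2G,\frac{L_g}{\mu}|f|\Big\}.
\end{equation}
By \eqref{cond}, the first term on the right is at most $\delta\omega m_1|v|^2\le k_d|v|^2/4$. It follows that
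\begin{equation}\label{Vdot}
\dot V\le-\frac{k_d}2|v|^2+2\delta|\Delta||v|+2D|v| .
\end{equation}
In particular, $\dot V\le cV+cD^2$. So solutions are forward complete, and with $T=2\pi/\omega$,
\begin{equation}\label{gron}
V(t)\le c\,\big(V(s)+D^2\big),\qquad t_0\le s\le t\le s+T .
\end{equation}

\step{Step 3: The velocity over one period bounds the state.}
Fix an interval $I_j=[jT,(j+1)T]$ with $jT\ge t_0$. Take all means over $I_j$, and let $\nu=\av{|v|^2}^{1/2}$. Property $(p2)$ gives $\dot M=C+C^\top$, so
\[
\frac{\mathrm d}{\mathrm dt}(Mv)=C^\top v-k_dv+d-f-k\delta x\sin\omega t .
\]
For a $C^1$ function $\varphi$ that vanishes at both ends of $I_j$, integration by parts yields
\begin{equation}\label{test}
\av{\varphi f}+k\delta\av{\varphi\,x\sin\omega t}=\av{\dot\varphi Mv}+\av{\varphi\,(C^\top v-k_dv+d)} .
\end{equation}
We use $\varphi=1-\cos\omega t$ and $\varphi=\sin\omega t$. Both satisfy $|\varphi|\le2$, $\av{|\varphi|}\le1$ and $|\dot\varphi|\le\omega$. By $(p1)$ and $(p3)$, the right-hand side of \eqref{test} has norm at most $(m_1\omega+2k_d)\nu+2L_c\nu^2+D$.

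From \eqref{cl}, $|\dot x|=|v|$ and $|\dot f|\le5k|v|$. Hence, for any $s\in I_j$, replacing $f$ and $x$ by $f(s)$ and $x(s)$ changes the left-hand side of \eqref{test} by at most $6kT\nu$. After this replacement, the left-hand side equals $f(s)$ for the first test function and $k\delta x(s)/2$ for the second. Consequently,
\begin{equation}\label{obs}
\max\Big\{|f(s)|,\ \frac{k\delta}2|x(s)|\Big\}\le A\nu+2L_c\nu^2+D,\qquad s\in I_j .
\end{equation}
Insert this in the bound on $\Delta$ in \eqref{Vid}. Since the minimum of two nonnegative numbers is at most their geometric mean, on $I_j$ we have
\begin{equation}\label{Delta}
|\Delta|\le\frac{L_g}{\mu}(A\nu+D)+\min\Big\{2G,\frac{2L_cL_g}{\mu}\nu^2\Big\}\le B\nu+\frac{L_g}{\mu}D .
\end{equation}

\step{Step 4: Decrease over one period.}
Write $V_j=V(jT)$. Integrating \eqref{Vdot} over $I_j$, and using \eqref{Delta} and $2\delta B\le k_d/4$, we obtain
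\begin{equation}\label{dec}
V_{j+1}-V_j\le T\Big(-\frac{k_d}4\nu^2+cD\nu\Big)\le-\frac{k_dT}8\nu^2+cD^2 .
\end{equation}
Choose $s\in I_j$ with $|v(s)|\le\nu$. By \eqref{obs}, $V(s)\le c(\nu^2+\nu^4+D^2)$. By \eqref{Vid} and \eqref{Delta}, $\int_{I_j}|\dot V|\dd t\le c(\nu^2+D^2)$. Hence
\[
V_j\le c(\nu^2+\nu^4+D^2).
\]
The function $\psi(r)=r/(1+\sqrt r)$ is increasing. It is subadditive because $\psi(r)/r$ is decreasing, and $\psi(r)\le\min\{r,\sqrt r\}$. Therefore $\psi(V_j)\le c(\nu^2+D^2)$. With \eqref{dec}, this gives a constant $\alpha\in(0,1)$ such that
\[
V_{j+1}\le V_j-2\alpha\psi(V_j)+cD^2 .
\]
Let $j_0$ be the first integer with $j_0T\ge t_0$. Lemma~\ref{lem1} below yields
\[
V_j\le V_{j_0}\exp\Big(-\frac{\alpha(j-j_0)}{1+\sqrt{V_{j_0}}}\Big)+c(D^2+D^4),\qquad j\ge j_0 .
\]
By \eqref{gron}, $V_{j_0}\le c\max\{|\chi(t_0)|^2,D^2\}$. If the maximum is $D^2$, the first term is absorbed by the second. Otherwise we may replace $V_{j_0}$ by $c|\chi(t_0)|^2$. Applying \eqref{gron} between the sampling times and taking square roots proves \eqref{ISS}.\hfill$\square$

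\begin{lemma}\label{lem1}
Let $\alpha\in(0,1)$ and $\beta\ge0$. If $V_j\ge0$ and $V_{j+1}\le V_j-2\alpha\psi(V_j)+\beta$ for all $j\ge0$, then
\[
V_j\le V_0\exp\Big(-\frac{\alpha j}{1+\sqrt{V_0}}\Big)+\frac{3\beta}\alpha+\frac{4\beta^2}{\alpha^2}.
\]
\end{lemma}
\begin{proof}
Define $V_*$ by $\alpha\psi(V_*)=\beta$. Since $\psi(r)\ge\frac12\min\{r,\sqrt r\}$, we have $V_*\le2\beta/\alpha+4\beta^2/\alpha^2$. If $V_j>V_*$, then $V_{j+1}\le\big(1-\alpha/(1+\sqrt{V_j})\big)V_j$. If $V_j\le V_*$, then $V_{j+1}\le V_*+\beta$. So the sequence decreases at the stated rate until it enters $[0,V_*+\beta]$, and it never leaves that interval.
\end{proof}

\subsection{Proof of Theorem 2}

\step{Step 1: Sufficiency.}
Assume \eqref{char}, and put $x=q-q_d$, $v=\dot q$ and $z=\lambda x-\xi+g$. Then
\[
\dot z=\lambda v,\qquad M\dot v+Cv=-k_dv-\frac{k^2}\lambda x-z .
\]
By $(p2)$ and \eqref{char}, the function $V=\frac12\big(\lambda v^\top Mv+k^2|x|^2+|z|^2\big)$ satisfies
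\[
\dot V=\tfrac12\dot\lambda\,v^\top Mv-\lambda k_d|v|^2\le0 .
\]
So every solution is bounded, and $V$ has a limit $V_\infty$. By the Arzel\`a--Ascoli theorem, a subsequence of the time shifts of the solution by multiples of $T$ converges on $[0,T]$ to a solution with $V\equiv V_\infty$.

Since $\lambda$ is periodic and nonconstant, $\dot\lambda<0$ on some subinterval. There the limiting solution has $v=0$. So $x$ and $z$ are constant there and $k^2x/\lambda+z=0$. As $\lambda$ varies, this forces $x=z=0$. Thus $V_\infty=0$, and the gains are admissible.

\medskip
For the rest of the proof, assume that the gains regulate to $q_d=0$ every manipulator in $\mathcal R_n$ with $g=0$. Fix $m\in(m_0,m_1)$, and put $\gamma(t)=2k_d(t)/m$.

\step{Step 2: Two consequences of regulation.}
First consider the linear plant $m\ddot q=\tau$. Along each of its solutions $\dot\xi\to0$, and
\[
m\big(\dot q(t+1)-\dot q(t)\big)=\xi(t)+o(1).
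\]
Hence $\xi\to0$ for every initial state. In particular, $k_i\not\equiv0$.

Next, identify $\R^2$ with $\mathbb C$, with inner product $p\cdot p'=\re(p\overline{p'})$. For $\zeta\in\mathbb C$ with $\re\zeta>0$, let $\mathcal P_\zeta$ be the space of functions $e^{\zeta t}h(t)$ with $h:\R\to\mathbb C$ smooth and $T$-periodic. For a velocity $w\in\mathcal P_\zeta$, define
\[
q_w(t)=\int_{-\infty}^tw\dd s,\qquad
\xi_w(t)=-\int_{-\infty}^tk_iq_w\dd s,\qquad
F_w=\xi_w-k_pq_w .
\]
These functions belong to $\mathcal P_\zeta$, and the PID torque along $q_w$ is $F_w-k_dw$. Let
\[
S_w(t)=\int_{-\infty}^t\exp\Big(-\int_s^t\gamma\Big)\,w(s)\cdot F_w(s)\dd s,
\qquad\text{so that}\qquad \dot S_w+\gamma S_w=w\cdot F_w .
\]
This is the energy balance of a particle of mass $m$ that oscillates rapidly about $q_w$ with kinetic energy $S_w$. Call $w$ \emph{destabilizing} if
\begin{equation}\label{destab}
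q_w(t)\ne0\quad\text{and}\quad S_w(t)>\tfrac m2|w(t)|^2\qquad\text{for all }t .
\end{equation}
By Lemma~\ref{lem2} below, our hypothesis implies that no destabilizing $w$ exists.

We will use the following estimate. Let $h$ be continuous and $T$-periodic, and let $\zeta=\varepsilon\zeta_1$ with $\re\zeta_1>0$ fixed. Integration by parts against a periodic primitive of $h-\av h$ gives
\begin{equation}\label{avg}
\int_0^\infty e^{-\zeta s}h(t-s)\dd s=\frac{\av h}{\zeta}+O(1)\qquad\text{as }\varepsilon\downarrow0,\text{ uniformly in }t .
\end{equation}

\step{Step 3: The integral gain has mean zero.}
Suppose $\av{k_i}\neq0$. Take $\zeta=\varepsilon e^{\mathrm i\vartheta}$, with $\vartheta=\pi/3$ if $\av{k_i}>0$ and $\vartheta=0$ otherwise. Let $w=\zeta e^{\zeta t}$, so that $q_w=e^{\zeta t}$. By \eqref{avg}, $e^{-\zeta t}F_w=-\av{k_i}/\zeta+O(1)$. Hence
\[
e^{-2t\re\zeta}\,w\cdot F_w=-\av{k_i}\cos2\vartheta+O(\varepsilon).
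\]
The leading term is positive. So $S_w\ge c\,e^{2t\re\zeta}$ for all small $\varepsilon$, with $c$ independent of $\varepsilon$. Since $|w|^2=\varepsilon^2e^{2t\re\zeta}$, the velocity $w$ is destabilizing for small $\varepsilon$, a contradiction.

Thus $k_i=-\dot a$ for a nonconstant periodic function $a$. Put $b=k_p-a$ and $z=aq-\xi$. Then
\begin{equation}\label{zb}
\dot z=a\dot q,\qquad \xi-k_pq=-(bq+z).
\end{equation}

\step{Step 4: An infeasible system of moment conditions.}
We claim that there are no smooth real $T$-periodic functions $u$ and $P>0$ such that, with $J=\dot P+\gamma P$,
\begin{equation}\label{mom}
\av{(a-b)u-J}=0,\qquad \av{(1+ab)u+aJ}=0,\qquad \av u>0 .
\end{equation}
Suppose that such functions exist. Let $h=u-\mathrm i(bu+J)$ and $\zeta_1=\av h$. Then $\re\zeta_1>0$, and the two equalities in \eqref{mom} say that $\av{ah}=\mathrm i\zeta_1$.

Take $\zeta=\varepsilon\zeta_1$ and $w=\varepsilon e^{\zeta t}h$. By \eqref{zb}, $F_w=-bq_w-\int_{-\infty}^taw\dd s$. So \eqref{avg} gives, uniformly as $\varepsilon\downarrow0$,
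\[
e^{-\zeta t}q_w\to1,\qquad e^{-\zeta t}F_w\to-(b+\mathrm i).
\]
It follows that
\[
\varepsilon^{-1}e^{-2t\re\zeta}\,w\cdot F_w\to-h\cdot(b+\mathrm i)=J,
\qquad\text{and hence}\qquad
\varepsilon^{-1}e^{-2t\re\zeta}S_w\to P ,
\]
again uniformly. Since $P>0$ and $e^{-2t\re\zeta}|w|^2=O(\varepsilon^2)$, the velocity $w$ is destabilizing for small $\varepsilon$. This proves the claim.

\step{Step 5: Separation produces the weight $\lambda$.}
As $u$, $P>0$ and the number $r>0$ vary, the vectors
\[
\big(\av{(a-b)u-J},\ \av{(1+ab)u+aJ},\ \av u-r\big)
\]
form a convex subset of $\R^3$. By Step 4, it does not contain the origin. Hence some nonzero $(\ell_1,\ell_2,\ell_3)$ has nonnegative inner product with all these vectors. Since $u$ ranges over a vector space, its coefficient must vanish:
\[
\ell_1(a-b)+\ell_2(1+ab)+\ell_3\equiv0 .
\]
With $\lambda=\ell_2a-\ell_1$ and $\ell_0=-\ell_2-\ell_3$, this reads
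\begin{equation}\label{lb}
\lambda b=\ell_0-\ell_1a .
\end{equation}
Taking $u=0$ and $r\downarrow0$ gives $0\le\av{\lambda J}=\av{(\gamma\lambda-\dot\lambda)P}$ for every $P>0$. Therefore
\begin{equation}\label{lg}
\dot\lambda\le\gamma\lambda .
\end{equation}

If $\lambda\equiv0$, then $\ell_1=\ell_2=0$ because $a$ is nonconstant, and then $\ell_3=0$. So $\lambda\not\equiv0$. By \eqref{lg}, the function $\lambda(t)\exp(-\int_0^t\gamma)$ is nonincreasing, and it tends to zero as $t\to\infty$. If it were nonpositive at some time, it would vanish from then on, and periodicity would give $\lambda\equiv0$. Hence $\lambda>0$ everywhere.

\step{Step 6: Identification of the gains.}
Let $Q(q,z)=\ell_0|q|^2-2\ell_1q^\top z+\ell_2|z|^2$. Along the linear plant $m\ddot q=\tau$, relations \eqref{zb}, \eqref{lb} and \eqref{lg} give
\[
\frac{\mathrm d}{\mathrm dt}\big(\lambda m|\dot q|^2+Q\big)=(\dot\lambda-\gamma\lambda)\,m|\dot q|^2\le0 .
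\]
By Step 2, the differentiated quantity tends to zero. Starting from $\dot q(0)=0$ and arbitrary $(q(0),z(0))$, we conclude that $Q$ is positive semidefinite. If $\ell_2=0$, this forces $\ell_1=0$, contradicting $\lambda>0$. So we may normalize $\ell_2=1$.

Now $\lambda=a-\ell_1$ is nonconstant, $k_i=-\dot\lambda$, and by \eqref{lb},
\[
\lambda(k_p-\lambda)=\lambda(b+\ell_1)=\ell_0-\ell_1^2=:k^2\ge0 .
\]
If $k=0$, then $k_p=\lambda$, and $q\equiv q_0$, $\xi=\lambda q_0$ is a solution for every $q_0$. This contradicts regulation, so we may take $k>0$.

Finally, $\lambda$ does not depend on $m$. Any other choice has the form $\lambda+\theta$ with $\theta$ constant, and with some constant $k'$ in place of $k$. Then
\[
s+\frac{k^2}{s}=s+\theta+\frac{k'^2}{s+\theta}
\]
for all $s$ in the range of $\lambda$, which is a nondegenerate interval. The two rational functions therefore coincide, and $\theta=0$. Letting $m\uparrow m_1$ in \eqref{lg} gives the inequality in \eqref{char}.\hfill$\square$

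\begin{lemma}\label{lem2}
If some $w\in\mathcal P_\zeta$ satisfies \eqref{destab}, then for every $n\ge2$ there is a smooth manipulator in $\mathcal R_n$ with $g=0$ whose closed loop, for $q_d=0$, has a solution with $|e(t)|\to\infty$.
\end{lemma}

\begin{proof}
It suffices to treat $n=2$, since we can append decoupled coordinates of mass $m$ that remain at rest. Put $\Lambda=e^{\zeta T}$, so that $|\Lambda|>1$. For a nowhere vanishing $v\in\mathcal P_\zeta$, define
\[
\tau_v=F_v-k_dv,\qquad K_v(t)=\int_{-\infty}^tv\cdot\tau_v\dd s,\qquad \phi_v=\frac{2K_v}{|v|^2}.
\]
The function $\phi_v$ is $T$-periodic. It is the mass that would make $K_v$ the kinetic energy along $q_v$. We first find $v$ with $\phi_v$ close to $m$, and then build an inertia matrix for which $q_v$ is a trajectory.

\step{(a) Adding a fast oscillation.}
Let $\sigma=\sqrt{2S_w/m}$, $\beta=\operatorname{Im}\zeta$ and $p=e^{-\mathrm i\beta t}w/\sigma$. Then $p$ is $T$-periodic, and $|p|<1$ by \eqref{destab}. For integers $N\ge1$, set
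\[
v_N=\sigma e^{\mathrm i\beta t}\,\frac{p+e^{2\pi\mathrm iNt/T}}{1+\overline p\,e^{2\pi\mathrm iNt/T}}\in\mathcal P_\zeta .
\]
The map $s\mapsto(p+s)/(1+\overline ps)$ preserves the unit circle and has mean $p$ over it. Hence $|v_N|=\sigma\le c\,e^{t\re\zeta}$, and $v_N\to w$ weakly in $L^2$ on bounded intervals.

It follows that $q_{v_N}\to q_w$ and $F_{v_N}\to F_w$ uniformly on $(-\infty,T]$. Since $k_d|v_N|^2=\gamma S_w$, we obtain, uniformly on $[0,T]$,
\[
K_{v_N}(t)\to\int_{-\infty}^t(w\cdot F_w-\gamma S_w)\dd s=S_w(t).
\]
So for large $N$ and $v=v_N$, neither $v$ nor $q_v$ vanishes, and $\phi_v$ is uniformly as close to $m$ as we wish.

\step{(b) Preparing the self-intersections.}
Since $q_v(t+T)=\Lambda q_v(t)$, the curve $q_v$ projects to a closed immersed curve in the torus $\mathbb T=(\mathbb C\setminus\{0\})/\Lambda^{\mathbb Z}$. Among smooth immersions of a circle in a surface, those with only finitely many self-intersections, all transverse double points, are $C^\infty$-dense \citep[Ch.~III, \S3]{GG73}. The properties obtained in (a) persist under small perturbations. So we may assume that the projected curve is of this type.

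Let $t_1,\dots,t_L\in[0,T)$ be the times at which it passes through double points. Choose a smooth compactly supported function $\Theta$ with $\Theta(0)=0$, $\Theta'(0)=1$ and $|\Theta'|\le1$. Define
\[
\theta_\varepsilon(t)=t+\varepsilon\sum_{j=1}^L\sum_{l\in\mathbb Z}a_j\,\Theta\Big(\frac{t-t_j-lT}{\varepsilon}\Big),
\qquad a_j=\sqrt{\frac{\phi_v(t_j)}m}-1 .
\]
By (a), the numbers $a_j$ may be assumed as small as we wish. For small $\varepsilon$, the curve $q_v\circ\theta_\varepsilon$ is a reparametrization of $q_v$ with the same crossing times. Its velocity $v_\varepsilon\in\mathcal P_\zeta$ tends to $v$ in $L^2(0,T)$. Therefore $K_{v_\varepsilon}\to K_v$ uniformly on $[0,T]$, and
\[
\phi_{v_\varepsilon}=\phi_v/\dot\theta_\varepsilon^{\,2}+o(1)\qquad\text{uniformly}.
\]
In particular, $\phi_{v_\varepsilon}(t_j)\to m$. Thus, without changing the image of the curve, we may assume that $m_0<\phi_v<m_1$ everywhere and that each $\phi_v(t_j)$ is arbitrarily close to $m$.

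\step{(c) Matching the kinetic energy.}
We construct symmetric matrix fields on $\mathbb C\setminus\{0\}$ that are equivariant:
\[
M(\Lambda q)=R\,M(q)R^\top,\qquad R=\text{the rotation by }\arg\Lambda .
\]
Each field is defined on small discs, transported by powers of $\Lambda$, and glued with a finite partition of unity on $\mathbb T$. All conditions imposed below are preserved by this transport. Near a simple point of the curve, we use local coordinates $(s_1,s_2)$ centered at that point in which the curve is $\{s_2=0\}$. Near a double point, we use coordinates in which the two branches are the axes.

First we find $M_0$ with $m_0I<M_0<m_1I$ everywhere and $v^\top M_0v=2K_v$ along the curve. Away from the curve, take $mI$. Near a simple point, take a smooth extension of $\phi_v$, multiplied by $I$. Near a double point, take
\[
mI+\alpha_1(s_1)\nabla s_1\nabla s_1^\top+\alpha_2(s_2)\nabla s_2\nabla s_2^\top,
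\qquad
\alpha_i=\frac{(\phi_v-m)|v|^2}{(\nabla s_i\cdot v)^2}\ \text{ on the $s_i$-axis}.
\]
The ratio $|v|^2/(\nabla s_i\cdot v)^2$ depends only on the image of the curve. So (b) makes $\alpha_1(0)$ and $\alpha_2(0)$ small enough for the matrix bounds to hold near the double point. The two conditions on $M_0$ are convex, so they survive the gluing.

\step{(d) Matching the force.}
Along the curve, write
\[
\mathcal L(M)=\frac{\mathrm d}{\mathrm dt}(Mv)-\frac12\nabla_q(v^\top Mv),
\]
where $v$ is held fixed in the gradient. Since $v\cdot\mathcal L(M_0)=\dot K_v=v\cdot\tau_v$, the residual $r=\tau_v-\mathcal L(M_0)$ is orthogonal to $v$. We seek a uniformly small $M_1$ such that, along the curve,
\begin{equation}\label{M1}
M_1v=0,\qquad -\tfrac12\nabla_q(v^\top M_1v)=r .
\end{equation}
Away from the curve, take $M_1=0$. Near a simple point, take
\[
M_1=s_2\,\beta_1(s_1)\nabla s_1\nabla s_1^\top .
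\]
On the curve this field vanishes, and $\nabla_q(v^\top M_1v)=\beta_1(\nabla s_1\cdot v)^2\nabla s_2$. Since $r$ is a multiple of $\nabla s_2$, a smooth choice of $\beta_1$ gives \eqref{M1}.

Near a double point, add the term $s_1\beta_2(s_2)\nabla s_2\nabla s_2^\top$, with $\beta_2$ chosen in the same way for the second branch. On the first branch $\nabla s_2\cdot v=0$, so this term contributes to neither equation in \eqref{M1}. By symmetry, the first term does not affect the second branch.

Each local solution vanishes at the center of its disc, so it is as small as we wish on a smaller disc. Gluing preserves \eqref{M1}, because the derivatives of the partition functions are multiplied by $v^\top M_1v=0$. We obtain a smooth equivariant field $M=M_0+M_1$ with $m_0I<M<m_1I$ and $\mathcal L(M)=\tau_v$.

\step{(e) Meeting the Coriolis bound.}
By equivariance and the compactness of $\mathbb T$, the first derivatives of $M$ are $O(1/|q|)$. Let $H:[0,\infty)\to[0,1]$ be smooth, with $H=0$ on $[0,1]$ and $H=1$ on $[2,\infty)$. For $\varrho>0$, put
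\[
\widetilde M(q)=mI+H(|q|/\varrho)\,\big(M(q)-mI\big).
\]
This field is smooth on $\R^2$, satisfies $(p1)$, and has first derivatives of size $O(1/\varrho)$. Define
\[
C_{ij}(q,v)=\frac12\sum_l\big(\partial_l\widetilde M_{ij}+\partial_j\widetilde M_{il}-\partial_i\widetilde M_{jl}\big)v_l .
\]
Then $(p2)$ and $(p4)$ hold, $(p3)$ holds for large $\varrho$, and $\widetilde M\dot v+Cv=\mathcal L(\widetilde M)$.

For a large integer $j$, the curve $q_v(t+jT)$, $t\ge0$, stays in $\{|q|>2\varrho\}$, where $\widetilde M=M$. Together with $\xi_v(t+jT)$, it is therefore a closed-loop solution, and it tends to infinity.
\end{proof}

\subsection{Proof of Theorem 3}

\step{Step 1: Proof of (i).}
Suppose that such gains are admissible. The class contains all manipulators satisfying $(p1)$--$(p4)$ with $g=0$, and also those with $g(q)=L_gq$. For $q_d=0$, the second choice gives the same closed loop as $g=0$ with $k_p$ replaced by $k_p+L_g$.

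By Theorem~\ref{thm2}, both $(k_p,k_i,k_d)$ and $(k_p+L_g,k_i,k_d)$ have the form \eqref{char}. The two weights have the same derivative, so they differ by a constant $\theta$. Hence, for some $k,k'>0$,
\[
s+\frac{k^2}s+L_g=s+\theta+\frac{k'^2}{s+\theta}
\]
for all $s$ in a nondegenerate interval, and therefore identically. Comparing poles gives $\theta=0$. Letting $s\to\infty$ then gives $L_g=0$, a contradiction.

\step{Step 2: The integrator eventually moves slowly.}
For (ii), put $k=k_p/2$, $\mu=k_p-L_g$, $x=q-q_d$, $v=\dot q$ and $y=g(q_d)-\xi$. Define $W$, $f$, $\bar x$ and $Y$ as in the proof of Theorem~\ref{thm1}. The bounds \eqref{breg} did not use Assumption~\ref{as2}. The closed loop is
\[
\dot y=k_ix,\qquad M\dot v+Cv=-k_dv-f .
\]
In the rest of the proof, constants may depend on the solution. Consider
\[
H=\tfrac12v^\top Mv+W(x)+y^\top x+\frac{|y|^2}\mu\ \ge\ \frac{m_0}2|v|^2+\frac\mu2|x|^2+y^\top x+\frac{|y|^2}\mu .
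\]
The lower bound is a positive definite quadratic form, and
\[
\dot H=-k_d|v|^2+k_i\Big(|x|^2+\frac2\mu y^\top x\Big)\le\frac{2k_i}\mu H .
\]
So the solution is forward complete and $|x(t)|\le c(1+t)^{\kappa/\mu}$. Since $\kappa<\mu$, we have $\dot y\to0$.

\step{Step 3: The arm approaches the moving equilibrium $\bar x$.}
Let $E=\frac12v^\top Mv+W(x)+y^\top x+Y(y)$. By \eqref{breg}, $E$ is bounded above and below by positive multiples of $|v|^2+|f|^2$. Moreover,
\[
\dot E=-k_d|v|^2+(x-\bar x)^\top\dot y .
\]
On $[j,j+1]$, put $\nu_j=\av{|v|^2}^{1/2}$ and $\epsilon_j=\max|\dot y|$, so that $\epsilon_j\to0$. Here $|\dot f|\le4k|v|+\epsilon_j$. The argument leading to \eqref{obs}, with $\delta=0$, $d=0$ and $\varphi=1-\cos2\pi t$, gives
\[
|f|\le c(\nu_j+\nu_j^2+\epsilon_j)\qquad\text{on }[j,j+1].
\]
For large $j$ it follows, as in Step 4 of the proof of Theorem~\ref{thm1}, that
\[
E(j+1)-E(j)\le-\frac{k_d}2\nu_j^2+c\epsilon_j^2,\qquad
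\max_{[j,j+1]}E\le c(\nu_j^2+\nu_j^4+\epsilon_j^2).
\]
Hence $E(j+1)\le E(j)-2\alpha\psi(E(j))+c\epsilon_j^2$ for some $\alpha\in(0,1)$. Applying Lemma~\ref{lem1} from arbitrarily late starting indices gives $E(j)\to0$. The two displayed inequalities then give $\nu_j\to0$ and $E(t)\to0$. Thus $v\to0$ and $x-\bar x\to0$.

\step{Step 4: The moving equilibrium approaches the setpoint.}
By \eqref{breg} and Step 3,
\[
\dot Y=-k_i\,\bar x^\top x\le\frac{k_i}2\big(-|\bar x|^2+|x-\bar x|^2\big)\le k_i\Big(-\frac{Y}{4k}+o(1)\Big).
\]
Since $\int_0^\infty k_i\dd t=\infty$, it follows that $Y\to0$. Therefore $\bar x\to0$, and so $x\to0$.\hfill$\square$

\section{Conclusion}

Global regulation of manipulators with unknown gravity does not require a nonlinear controller. Under the standard structural assumptions and bounded gravity, a linear PID controller with explicit periodic scalar gains achieves it in every dimension, uniformly in time and robustly to torque disturbances. For $n\ge2$, every smooth periodic scalar design with $k_d>0$ that regulates the whole class has the same form, with a zero-mean integral gain tied to the proportional gain. When gravity is only Lipschitz, a decaying integral gain takes the place of the periodic one. Our results use velocity measurements and unlimited torque, and the characterization concerns scalar gains. Removing these restrictions is left for further work.

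\end{document}
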